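# Limits of plug-in and finite-mixture empirical Bayesian prediction of independent Poisson observables

Claude

*Autonomous unpublished manuscript*

**Abstract.** This study considers the prediction of $d$ independent Poisson observables under the Kullback–Leibler (K–L) loss, with fixed past and future exposures. The means are drawn independently from an unknown prior whose density, relative to a known gamma distribution of shape $1/2$, lies in a fixed interval $[1-\eta,1+\eta]$, $0<\eta<1$. As $d\to\infty$, the minimax regret among plug-in empirical Bayesian predictive distributions has exact order $d^{1-\theta}(\log d)^{-\theta/2}$, whereas the unrestricted minimax regret is $(\gamma^*+o(1))\log^2d$. Both $\theta\in(0,1)$ and $\gamma^*>0$ are explicit. Averaging polynomially many plug-in distributions does not improve the exponent $1-\theta$. The number needed for regret $d^{o(1)}$ is $\exp\{(\gamma^*+o(1))\log^2d\}$. For large $d$, the optimal plug-in order and the optimal unrestricted constant can each be attained while dominating the Bayesian predictive distribution based on the Jeffreys prior.

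***Keywords:*** Predictive distribution; Empirical Bayes; Minimax regret; Hierarchical prior; Poisson mixture

## 1 Introduction

Forecasts of counts are often required for many units at once. An insurer, for instance, knows last year's number of claims on each policy and needs a probability distribution for next year's numbers. Each record is short, but together the records are informative about the population of claim rates. The empirical Bayes approach (Robbins, 1956) estimates this population and uses it as a prior. This study asks how accurate the resulting predictive distribution can be.

Given $\lambda=(\lambda_1,\dots,\lambda_d)$, let
$$x_i\sim\mathrm{Po}(r\lambda_i),\qquad y_i\sim\mathrm{Po}(s\lambda_i),\qquad i=1,\dots,d,$$
be independent, where $r,s>0$ are known. Put $t=r+s$, $X=\sum_ix_i$ and $Y=\sum_iy_i$. A predictive distribution $q(y;x)$ incurs the K–L loss
$$D(p(y\mid\lambda),q(y;x))=\sum_yp(y\mid\lambda)\log\frac{p(y\mid\lambda)}{q(y;x)},$$
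whose expectation given $\lambda$ is the risk $R(\lambda,q)$.

For $d\ge3$, Komaki (2004) showed that a shrinkage prior improves on the Bayesian predictive distribution $p_{\mathrm J}$ based on the Jeffreys prior. Li and Komaki (2022) extended this to superharmonic priors. Following work of Xu and Zhou (2011) on the normal model, Li (2023) dominated $p_{\mathrm J}$ by plugging an estimate of $\alpha$ into the prior $\Gamma(1/2,\alpha)$. Li also showed that the resulting risk is below $1.04$ times a minimax lower bound, and called such distributions nearly minimax. These results do not say how closely an empirical Bayesian predictive distribution can approach the one based on the true prior.

For point estimation, the corresponding excess risk, or regret, is well understood. Under squared error and subexponential priors, its minimax order is $\log^3d$ (Polyanskiy and Wu, 2021), and plugging in an estimated prior attains this order (Jana et al., 2022). The regret remains polylogarithmic for polynomial functions of the means (Kang et al., 2026). Polynomial rates arise in other problems, such as extrapolating species counts (Orlitsky et al., 2016; Polyanskiy and Wu, 2019) and estimating posterior densities in a normal model with smooth priors (Kim and Sen, 2026).

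We show that in prediction, unlike estimation, plugging in a prior is far from optimal. Even in an arbitrarily small fixed neighbourhood of the gamma prior used by Li (2023), every plug-in method has worst-case regret polynomial in $d$. A hierarchical prior gives regret of order $\log^2d$. The usual remedy for plugging in is to average over bootstrap estimates of the prior (Laird and Louis, 1987) or over posterior draws of it. We show that this remedy needs superpolynomially many terms, and we find the logarithm of the required number with its exact constant.

Several tools come from earlier work. Bounded Laguerre perturbations of a gamma prior, and their orthogonality at a single exposure, were used by Polyanskiy and Wu (2021). Laguerre projection estimators for Poisson mixtures were studied by Comte and Genon-Catalot (2015). The entropy count follows the method of Kolmogorov and Tikhomirov (1959) for analytic classes, and the use of priors on nets follows Haussler and Opper (1997) and Yang and Barron (1999). Our main task is to compare the two exposures $r$ and $t$ sharply.

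Section 2 defines the regret and evaluates it for estimated gamma priors. Section 3 gives the optimal order for plug-in methods. Section 4 compares them with a hierarchical Bayesian method, and Section 5 discusses the scope of the results. The proofs are in Section 6 and the Appendix.

## 2 Regret of predictive distributions under gamma priors

Fix $\alpha>0$ and $0<\eta<1$. Let $G_0=\Gamma(1/2,\alpha)$, with density proportional to $\lambda^{-1/2}e^{-\alpha\lambda}$. We assume that $\lambda_1,\dots,\lambda_d$ are iid from
$$\mathrm dG_\phi=(1+\phi)\,\mathrm dG_0,\qquad \phi\in\Phi=\Big\{\phi:\ |\phi|\le\eta,\ \int\phi\,\mathrm dG_0=0\Big\},$$
where only $\phi$ is unknown. Throughout, $r,s,\alpha,\eta$ are fixed and $d\to\infty$. The positive constants $c,C$ depend only on these four numbers and may change from line to line. We write $a\asymp b$ if $cb\le a\le Cb$.

Let $m_{u,\phi}$ be the marginal distribution of a $\mathrm{Po}(u\lambda_i)$ count. For $\phi=0$ it is
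$$m_u(n)=b_n(1-\rho_u^2)^{1/2}\rho_u^{2n},\qquad \rho_u=\sqrt{\frac u{u+\alpha}},\qquad b_n=\frac{\Gamma(n+1/2)}{\Gamma(1/2)\,n!}\asymp(n+1)^{-1/2}.$$
For a bounded function $g$, let $K_ug(n)$ be its mean under the posterior $\Gamma(n+1/2,u+\alpha)$. Define
$$\langle g,g'\rangle_u=\sum_nm_u(n)K_ug(n)K_ug'(n),\qquad\|g\|_u^2=\langle g,g\rangle_u.$$
The Bayesian predictive distribution under $G_\phi$ is $p_\phi(y\mid x)=\prod_ip_\phi(y_i\mid x_i)$. It has the following form.

**Proposition 1.** *We have $m_{u,\phi}=m_u(1+K_u\phi)$ and*
$$p_\phi(y_i\mid x_i)=p_0(y_i\mid x_i)\,\frac{1+K_t\phi(x_i+y_i)}{1+K_r\phi(x_i)}.$$
*Moreover, $\|g\|_r\le\|g\|_t$ for every bounded $g$.*

The regret of $q$ is its Bayes risk minus that of $p_\phi$:
$$\mathrm{Reg}(q,\phi)=\mathrm E_\phi\{R(\lambda,q)-R(\lambda,p_\phi)\}=\mathrm E_\phi D(p_\phi(y\mid x),q(y;x)).$$

The prior $\Gamma(1/2,a)$ gives the predictive distribution
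$$p^{(a)}(y\mid x)=\Big(\frac{r+a}{t+a}\Big)^{X+d/2}\Big(\frac s{t+a}\Big)^Y\prod_{i=1}^d\frac{\Gamma(x_i+y_i+1/2)}{\Gamma(x_i+1/2)\,y_i!}.\tag{2.1}$$
Thus $p_0=p^{(\alpha)}$ and $p_{\mathrm J}=p^{(0)}$. We write $p_{\mathrm L}=p^{(\hat\alpha)}$ for the choice $\hat\alpha=r(d/2-1)/(X+1)$ of Li (2023). No choice of the hyperparameter avoids linear regret.

**Proposition 2.** *If $G_\phi\ne G_0$, there is $c_\phi>0$ such that $\mathrm{Reg}(p^{(a(x))},\phi)\ge c_\phi d$ for every $d$ and every function $a(x)\ge0$.*

We therefore allow a much wider class.

**Definition 1.** *A predictive distribution has at most $M$ components if*
$$q(y;x)=\sum_{l=1}^M\omega_l(x)\prod_{i=1}^dq_{li}(y_i;x),$$
*where the probability weights $\omega_l$ and the distributions $q_{li}$ may depend on all of $x$. The infimum of $\sup_{\phi\in\Phi}\mathrm{Reg}(q,\phi)$ over these $q$ is denoted by $\mathcal R_d(M)$. The infimum over all predictive distributions is denoted by $\mathcal R_d(\infty)$.*

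Plugging in any estimate of the prior of $\lambda_i$, parametric or nonparametric, gives one component. Averaging over $M$ bootstrap estimates or $M$ posterior draws of the prior gives $M$ components.

## 3 A rate-optimal empirical Bayesian predictive distribution

Put $\kappa=\sqrt{1+r/\alpha}$ and define
$$w_u=\frac{1-\kappa(1-\rho_u)}{1+\kappa(1-\rho_u)}\quad(u=r,t),\qquad\theta=\frac{\log w_t}{\log w_r}.$$
Then $0<w_r<w_t<1$, so $0<\theta<1$. Direct calculation gives
$$w_r^2=\frac{\kappa-1}{\kappa+1},\qquad \log(1/w_r)=\operatorname{arsinh}\sqrt{\alpha/r}.$$

We estimate $\phi$ using the Laguerre functions
$$e_k(\lambda)=b_k^{-1}e^{-\alpha\kappa\lambda}L_k^{(-1/2)}(2\alpha\kappa\lambda),\qquad k\ge0.$$
Let $J$ be the least integer with $d\|e_J\|_r^2\le1$, and set
$$\tilde\phi=\sum_{k<J}\hat a_ke_k,\qquad\hat a_k=\frac1{\|e_k\|_r^2}\Big(\frac1d\sum_{i=1}^dK_re_k(x_i)-\int e_k\,\mathrm dG_0\Big).$$
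Let $\mathcal N$ be a largest subset of $\Phi$ whose pairwise $\|\cdot\|_t$-distances exceed $d^{-1/2}$. It is finite by Lemma 2 below, and every element of $\Phi$ is within $d^{-1/2}$ of it. Let $\hat\phi$ be a point of $\mathcal N$ nearest to $\tilde\phi$ in $\|\cdot\|_t$.

**Theorem 1.** *For all large $d$,*
$$\mathcal R_d(1)\asymp\sup_{\phi\in\Phi}\mathrm{Reg}(p_{\hat\phi},\phi)\asymp d^{1-\theta}(\log d)^{-\theta/2}.$$

The exponent does not depend on $\eta$. For $r=s=\alpha=1$, we have $1-\theta\approx0.397$. The exponent $1-\theta$ tends to $0$ as $s\to0$, to $1$ as $s\to\infty$, and to $s/(r+s)$ as $\alpha\to0$.

Next, we show that a polynomial number of components does not change this exponent.

**Theorem 2.** *For every $\zeta>0$ there is $\gamma>0$ such that, for all large $d$,*
$$\mathcal R_d(M)\ge d^{1-\theta-\zeta}\qquad\text{whenever }M\le\exp(\gamma\log^2d).$$
*In particular, $\mathcal R_d(M)=d^{1-\theta+o(1)}$ if $\log M=o(\log^2d)$.*

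## 4 Comparison with a hierarchical Bayesian predictive distribution

Let $p_{\mathrm H}$ be the Bayesian predictive distribution obtained by giving $\phi$ the uniform prior on $\mathcal N$. Define
$$H_u=\frac1{8\operatorname{arsinh}\sqrt{\alpha/u}},\qquad\gamma^*=H_t-H_r>0.$$

**Theorem 3.** *Both $\mathcal R_d(\infty)$ and $\sup_{\phi\in\Phi}\mathrm{Reg}(p_{\mathrm H},\phi)$ equal $(\gamma^*+o(1))\log^2d$.*

The same constant marks the number of components at which the regret ceases to be polynomial.

**Theorem 4.**

*(i) If $0\le\gamma<\gamma^*$ is fixed and $M\le\exp(\gamma\log^2d)$, then*
$$\mathcal R_d(M)\ge d^{\,1-\sqrt{(H_r+\gamma)/H_t}-o(1)}.$$

*(ii) There are integers $M_d$ with $\log M_d\sim\gamma^*\log^2d$ for which the following holds. The average of $p_\psi$ over the $M_d$ points $\psi\in\mathcal N$ of largest likelihood $\prod_im_{r,\psi}(x_i)$ has maximum regret $(\gamma^*+o(1))\log^2d$.*

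Finally, we combine these bounds with domination of $p_{\mathrm J}$. Let $\hat m_r$ be the empirical distribution of $x_1,\dots,x_d$, and put $|m|_*=\sum_n(1+n)|m(n)|$. Say that $\psi$ *fits* if $|\hat m_r-m_{r,\psi}|_*\le\tau$. Given a list of candidates in $\Phi$, the *screened* predictive distribution is the average of $p_\psi$ over the candidates that fit. If none fits, it is $p_{\mathrm L}$. Screening does not increase the number of components.

**Theorem 5.** *There are $\tau>0$ and $d_0$, depending only on $r,s,\alpha,\eta$, such that the following holds. Take as candidates either $\hat\phi$ alone or the $M_d$ points in Theorem 4(ii). For $d\ge d_0$, the screened distribution has smaller risk than $p_{\mathrm J}$ at every $\lambda$, and is thus nearly minimax. Its maximum regret over $\Phi$ is $O(d^{1-\theta}(\log d)^{-\theta/2})$ in the first case and $(\gamma^*+o(1))\log^2d$ in the second.*

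## 5 Discussion

The regret of the method of Li (2023) is at least of order $d$ on $\Phi$. A better estimate of the prior lowers it to order $d^{1-\theta}(\log d)^{-\theta/2}$ and no further. The reason is that $x$ determines only about $J$ Laguerre coefficients of the prior, while the distribution of $y$ given $x$ is sensitive to later ones. A product distribution must commit to values of those coefficients. A joint distribution can effectively learn them from some $y_i$ when assigning probabilities to the others.

Our lower bounds remain valid for every class of priors containing the $G_\phi$. They also cover randomized methods, because they bound an average over finitely many priors for each value of the random seed. In particular, a Monte Carlo approximation of $p_{\mathrm H}$ with polynomially many exact posterior draws has worst-case regret at least $d^{1-\theta-o(1)}$.

The upper bounds use $\alpha$ and $\eta$, and we make no claim of computational efficiency. We have not determined the exponent for the full subexponential class, or the exact exponent for $0<\gamma<\gamma^*$. The results are asymptotic. For $r=s=\alpha=1$, for example, $\gamma^*$ is only about $0.048$.

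## 6 Proofs

**Proof of Proposition 1.** The first identity is Bayes' formula. Under any prior, $x_i$ given $x_i+y_i=n$ is binomial with parameters $n$ and $r/t$. The joint probability of $(x_i,y_i)$ is therefore $m_{t,\phi}(x_i+y_i)$ times a factor free of $\phi$. Dividing by $m_{r,\phi}(x_i)$ gives the second identity. Finally, the tower property gives
$$K_rg(n)=\sum_jp_0(j\mid n)K_tg(n+j),$$
and Jensen's inequality gives $\|g\|_r\le\|g\|_t$. ∎

**Proof of Proposition 2.** Consider one coordinate with $x_i=0$. By (2.1), the function $a\mapsto D(p_\phi(\cdot\mid0),p^{(a)}(\cdot\mid0))$ is continuous on $[0,\infty)$ and tends to infinity as $a\to\infty$.

If it vanished at some $a$, identifiability of Poisson mixtures would make $1+\phi$ proportional to $e^{(\alpha-a)\lambda}$. Since $1+\phi$ is bounded away from zero and infinity, this would force $G_\phi=G_0$. The function therefore has a positive infimum. The expected number of coordinates with $x_i=0$ is $d\,m_{r,\phi}(0)$, and the other coordinates contribute nonnegative regret. ∎

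We record some elementary comparisons. Let $h^2(p,q)=\frac12\sum(\sqrt p-\sqrt q)^2$. For $\phi,\psi\in\Phi$ and $g=\phi-\psi$, Proposition 1 gives
$$h^2(m_{u,\phi},m_{u,\psi})\ge\frac{\|g\|_u^2}{16},\qquad D(m_{u,\phi},m_{u,\psi})\le\chi^2(m_{u,\phi},m_{u,\psi})\le\frac{\|g\|_u^2}{1-\eta}.\tag{6.1}$$
For one coordinate, $p_\phi/p_0$ lies in $[1/B,B]$ with $B=(1+\eta)/(1-\eta)$, and
$$p_\phi(j\mid n)-p_\psi(j\mid n)=\frac{p_0(j\mid n)K_tg(n+j)-p_\psi(j\mid n)K_rg(n)}{1+K_r\phi(n)}.$$
Put $V_g(n)=\sum_jp_0(j\mid n)K_tg(n+j)^2$. Then $K_rg(n)^2\le V_g(n)\le4$ and $\sum_nm_r(n)V_g(n)=\|g\|_t^2$. Using $D\le\chi^2$ and $(a-b)^2\ge a^2/2-b^2$, respectively, we obtain
$$D(p_\phi(\cdot\mid n),p_\psi(\cdot\mid n))\le CV_g(n),\tag{6.2}$$
$$\sum_nm_r(n)h^2(p_\phi(\cdot\mid n),p_\psi(\cdot\mid n))\ge c\|g\|_t^2-C\|g\|_r^2.\tag{6.3}$$

The theorems rest on three lemmas, which are proved in the Appendix.

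**Lemma 1.**

*(i) We have $|e_k+e_{k+1}|\le2$, $|e_k|\le2k+1$, and $\int e_k\,\mathrm dG_0=(1+\kappa)^{-1/2}(-w_r^2)^k$.*

*(ii) The $e_k$ are orthogonal for $\langle\cdot,\cdot\rangle_r$, and $\langle e_j,e_k\rangle_t\ge0$. Moreover,*
$$\|e_k\|_r^2\asymp(k+1)^{1/2}w_r^{2k},\qquad\|e_k\|_t^2\asymp w_t^{2k}.$$

*(iii) Every $\phi\in\Phi$ has an expansion $\sum_ka_ke_k$, convergent in $\|\cdot\|_t$, with $|a_k|\le C$.*

*(iv) For each $w\in(0,w_t)$ there is $A>1$ such that, for all $k\ge0$, $m\ge1$ and real $a_0,\dots,a_m$,*
$$\Big\|\sum_{j=0}^ma_je_{k+j}\Big\|_t\ge w^kA^{-m}\max_j|a_j|.$$

Part (i) implies that, for $a\in\mathbb R^m$,
$$\phi_{k,a}:=\sum_{j=1}^ma_j\{e_{k+j}-(-w_r^2)^je_k\}\in\Phi\qquad\text{if }\max_j|a_j|\le\frac\eta{6(k+m)^2}.\tag{6.4}$$

**Lemma 2.** *Let $N_u(\epsilon)$ be the largest size of a subset of $\Phi$ whose pairwise $\|\cdot\|_u$-distances exceed $\epsilon$. For fixed $u>0$, $\log N_u(\epsilon)\sim4H_u\log^2(1/\epsilon)$ as $\epsilon\to0$.*

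**Lemma 3.** *Fix $\sigma>0$. Suppose that $\phi_1,\dots,\phi_N\in\Phi$, $N\ge2$, satisfy*
$$\|\phi_j-\phi_1\|_r^2\le(1-\eta)\xi^2/d,\qquad\|\phi_j-\phi_k\|_t\ge\delta\quad(j\ne k),$$
*where $0<\xi\le1/4$ and $d\delta^2\ge d^\sigma$. The functions and $N,\xi,\delta$ may depend on $d$. For large $d$, uniformly in $q$, the average $N^{-1}\sum_j\mathrm{Reg}(q,\phi_j)$ is*

*(i) at least $cd\delta^2$, if $q$ has at most $N/2$ components;*

*(ii) at least $(1-\xi-o(1))\log N$ for arbitrary $q$, if $N\to\infty$.*

**Proof of Theorem 1.** By Lemma 1(ii) and the minimality of $J$,
$$d\|e_J\|_r^2\asymp1,\qquad J\sim\frac{\log d}{2\log(1/w_r)},\qquad w_t^{2J}=(w_r^{2J})^\theta\asymp(d\sqrt{\log d})^{-\theta}.\tag{6.5}$$

We first prove the lower bound. Put $g=e_J+e_{J+1}$ and $\bar g=\int g\,\mathrm dG_0$. Lemma 1 gives
$$|g|\le2,\qquad|\bar g|\le\|g\|_r\le Cd^{-1/2},\qquad\|g\|_t\ge\|e_J\|_t\ge cw_t^J.$$
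Take $\phi_1=0$ and $\phi_2=c_0(g-\bar g)$, with a sufficiently small constant $c_0>0$. Since $\theta<1$, Lemma 3 applies with $\xi=1/4$ and $\delta\asymp w_t^J$. It gives $\mathcal R_d(1)\ge cdw_t^{2J}$.

For the upper bound, expand $\phi$ as in Lemma 1(iii). Orthogonality gives $a_k=\langle\phi,e_k\rangle_r/\|e_k\|_r^2$. Hence $\hat a_k$ is unbiased, with variance at most $2/(d\|e_k\|_r^2)$. By Minkowski's inequality,
$$\big(\mathrm E_\phi\|\tilde\phi-\phi\|_t^2\big)^{1/2}\le\sum_{k<J}\frac{\sqrt2\,\|e_k\|_t}{\sqrt d\,\|e_k\|_r}+C\sum_{k\ge J}\|e_k\|_t\le Cw_t^J.$$
Here each sum is bounded by a constant times its term at $k=J$, because $w_r<w_t<1$. Since $\|\hat\phi-\phi\|_t\le2\|\tilde\phi-\phi\|_t+d^{-1/2}$, it follows that
$$\mathrm E_\phi\|\hat\phi-\phi\|_t^2\le Cw_t^{2J}.\tag{6.6}$$

It remains to handle the dependence between $\hat\phi$ and the $x_i$. Let $Z_n=\#\{i:x_i=n\}$ and $\nu_n=\mathrm E_\phi Z_n\le2dm_r(n)$. The inequality $(z-2\nu)_+\le(z-\nu)^2/(4\nu)$ and the bound $\mathrm{Var}(Z_n)\le\nu_n$ give
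$$\mathrm E_\phi(Z_n-2\nu_n)_+\le\min(\nu_n,1).$$
These bounds sum to $O(\log d)$, because $m_r$ decays geometrically. By (6.2),
$$\mathrm{Reg}(p_{\hat\phi},\phi)\le C\,\mathrm E_\phi\sum_n\{2\nu_n+(Z_n-2\nu_n)_+\}V_{\phi-\hat\phi}(n)\le Cd\,\mathrm E_\phi\|\hat\phi-\phi\|_t^2+C\log d.$$
Now apply (6.5) and (6.6). ∎

**Proof of Theorem 2.** We may assume $\zeta<1-\theta$. Choose $w\in(0,w_t)$ with $\log w/\log w_r<\theta+\zeta/3$, and take $A$ from Lemma 1(iv). Choose $\nu>0$ with $2\nu(1+\log A)<\zeta/3$. Put
$$m=\lceil\nu\log d\rceil,\qquad a^*=\frac\eta{6(J+m)^2}.$$

Consider the functions $\phi_{J,a}$ of (6.4), where each $a_j$ is a multiple of $a^*d^{-\nu}$ in $[0,a^*]$. They include zero, and their number is $N\ge d^{\nu m}\ge\exp(\nu^2\log^2d)$. By Lemma 1(ii),
$$\|\phi_{J,a}\|_r\le Ca^*\|e_J\|_r=o(d^{-1/2}).$$
By Lemma 1(iv), their pairwise $\|\cdot\|_t$-distances are at least $\delta=w^JA^{-m}a^*d^{-\nu}$. By (6.5),
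$$d\delta^2\ge d^{1-\theta-2\zeta/3-o(1)}.$$
Lemma 3(i) proves the first assertion with $\gamma=\nu^2/2$. The second follows from the first and Theorem 1. ∎

**Proof of Theorems 3 and 4.** We first prove the lower bounds. Fix $\gamma\in[0,\gamma^*)$ and $\beta$ with $\sqrt{(H_r+\gamma)/H_t}<\beta<1$. Put $\delta=d^{-\beta/2}$ and $\epsilon_0=d^{-1/2}/\log d$.

Take $N_t(\delta)$ points of $\Phi$ that are $\delta$-separated in $\|\cdot\|_t$. The set $\Phi$ is covered by $N_r(\epsilon_0)$ balls of $\|\cdot\|_r$-radius $\epsilon_0$. By Lemma 2, one ball contains $N$ of these points, where
$$\log N\ge(\beta^2H_t-H_r-o(1))\log^2d.$$
Lemma 3 applies to them with $\xi=O(1/\log d)$.

Since $\beta^2H_t-H_r>\gamma$, Lemma 3(i) gives $\mathcal R_d(M)\ge cd^{1-\beta}$ for $M\le\exp(\gamma\log^2d)$. Letting $\beta$ decrease to $\sqrt{(H_r+\gamma)/H_t}$ proves Theorem 4(i). Lemma 3(ii), with $\beta\uparrow1$, gives $\mathcal R_d(\infty)\ge(\gamma^*-o(1))\log^2d$.

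We turn to the upper bounds. Put $\epsilon=d^{-1/2}$ and $\epsilon_1=\epsilon\log^2d$. Given $\phi\in\Phi$, choose $\phi^*\in\mathcal N$ with $\|\phi^*-\phi\|_t\le\epsilon$, and let
$$\mathcal B=\{\psi\in\mathcal N:\|\psi-\phi\|_r\le\epsilon_1\}.$$
To bound $|\mathcal B|$, take a set $\mathcal P\subset\Phi$ of size $N_r(3\epsilon_1)$ that is $3\epsilon_1$-separated in $\|\cdot\|_r$. The points $(\psi+\psi')/2$, with $\psi\in\mathcal B$ and $\psi'\in\mathcal P$, lie in $\Phi$.

These points are $\epsilon/2$-separated in $\|\cdot\|_t$. For equal $\psi'$, this follows from the definition of $\mathcal N$. For different $\psi'$, their $\|\cdot\|_r$-distance already exceeds $\epsilon_1/2$. Therefore
$$|\mathcal B|\le M_d:=\Big\lfloor\frac{N_t(\epsilon/2)}{N_r(3\epsilon_1)}\Big\rfloor,\qquad\log M_d\sim\gamma^*\log^2d.$$

Let $\Lambda_\psi=\prod_im_{r,\psi}(x_i)/m_{r,\phi}(x_i)$, so that $\mathrm E_\phi\Lambda_\psi=1$. By (6.1) and Lemma 2,
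$$\sum_{\psi\in\mathcal N\setminus\mathcal B}\mathrm E_\phi\sqrt{\Lambda_\psi}\le|\mathcal N|\exp(-\log^4d/16)\le d^{-2}\tag{6.7}$$
for large $d$. Keeping only the term $\phi^*$ in the posterior mixture gives
$$p_{\mathrm H}\ge p_{\phi^*}\,\frac{\Lambda_{\phi^*}}{\sum_{\psi\in\mathcal N}\Lambda_\psi}.$$
The chain rule, Jensen's inequality, (6.1) and (6.7) now yield
$$\begin{aligned}\mathrm{Reg}(p_{\mathrm H},\phi)&\le dD(m_{t,\phi},m_{t,\phi^*})+2\log\mathrm E_\phi\Big(\sum_{\psi\in\mathcal N}\Lambda_\psi\Big)^{1/2}\\&\le C+2\log(\sqrt{M_d}+d^{-2}).\end{aligned}$$
This proves Theorem 3.

Finally, (6.1) gives $\mathrm E_\phi\Lambda_{\phi^*}^{-1}\le e^{1/(1-\eta)}$. By Markov's inequality and (6.7), with probability $1-O(1/d)$,
$$\Lambda_{\phi^*}>1/d>\max_{\psi\in\mathcal N\setminus\mathcal B}\Lambda_\psi.$$
On this event, $\phi^*$ is among the $M_d$ points of largest likelihood. The average $q$ in Theorem 4(ii) then satisfies $q\ge p_{\phi^*}/M_d$. For every $x$, we also have $D(p_\phi,q)\le2d\log B$. Consequently, by (6.2),
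$$\mathrm{Reg}(q,\phi)\le\log M_d+\mathrm{Reg}(p_{\phi^*},\phi)+C\le\log M_d+C.$$
This proves Theorem 4(ii). ∎

**Proof of Theorem 5.** Let $q$ be the screened distribution, and put $\mu=\sum_i\lambda_i$ and $b=d/2-1$. Li (2023, proof of Theorem 3 and Lemma 2) shows that, for $d\ge3$,
$$R(\lambda,p_{\mathrm J})-R(\lambda,p_{\mathrm L})=\mathrm E_\lambda\Big[-\Big(X+\frac d2\Big)\log\Big(1-\frac{sb}{t(X+1+b)}\Big)-\frac srX\log\Big(1+\frac{rb}{tX}\Big)\Big],$$
and that the integrand stays positive when $X+d/2$ is replaced by $X+b/2+1$. The last term is zero at $X=0$. Since $d/2-b/2-1=b/2$, the bound $-\log(1-z)\ge z$ and Jensen's inequality give
$$R(\lambda,p_{\mathrm J})-R(\lambda,p_{\mathrm L})\ge\frac{sb^2}{2t(r\mu+d/2)}\ge\frac{cd^2}{d+\mu}.\tag{6.8}$$

We first prove domination. Take $\tau\le\tau_0:=r(1-\eta)/(4\alpha)$. The mean of every $m_{r,\psi}$ lies in $[2\tau_0,r/\alpha]$. Thus a candidate can fit only on the event
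$$F=\{\tau_0\le X/d\le2r/\alpha\},$$
on which $\hat\alpha$ stays in a fixed compact subset of $(0,\infty)$.

Let $g_u$ be the logarithm of the ratio of $m_{u,\psi}$ to the corresponding marginal under $\Gamma(1/2,\hat\alpha)$. On $F$, we have $|g_u(n)|\le C(1+n)$ for $u=r,t$, and
$$\log\frac{p_\psi(y\mid x)}{p_{\mathrm L}(y\mid x)}=\sum_i\{g_t(x_i+y_i)-g_r(x_i)\}.$$
The data processing inequality for binomial thinning gives $\sum_nm_{t,\psi}(n)g_t(n)\ge\sum_nm_{r,\psi}(n)g_r(n)$.

Let $\hat m_t$ be the empirical distribution of the $x_i+y_i$. Let $W$ be the maximum of $\tau+|\hat m_t-m_{t,\psi}|_*$ over fitting candidates, with $W=0$ if there are none. The preceding facts give $\log(q/p_{\mathrm L})\ge-CdW$. Hence, with constants independent of $\tau$,
$$R(\lambda,q)-R(\lambda,p_{\mathrm L})\le Cd\,\mathrm E_\lambda W,\qquad W\le C(1+Y/d)\mathbf 1_F.\tag{6.9}$$

**Case 1:** $\mu\ge4d/\alpha$. Here $F\subset\{X\le r\mu/2\}$, which has probability at most $e^{-r\mu/8}$. The risk difference in (6.9) is at most $C\mu e^{-r\mu/8}$. For large $d$, this is smaller than the bound in (6.8), uniformly over such $\mu$.

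**Case 2:** $\mu<4d/\alpha$. The bound in (6.8) is at least $cd$. It suffices to show that $\mathrm E_\lambda W\to0$ along every sequence in this case with $\tau\to0$ and $d\to\infty$.

Pass to a subsequence on which $\mu/d\to\bar\mu$, the empirical distribution of the $\lambda_i$ converges weakly to some $G$, and $\sum1/d<\infty$. Place the samples on one probability space. The variances of $\hat m_u(n)$, $X/d$ and $Y/d$ are $O(1/d)$. Thus, almost surely and for $u=r,t$, $\hat m_u$ converges pointwise to the Poisson mixture under $G$ at exposure $u$, and its mean converges to $u\bar\mu$.

Fix such an outcome and any subsequence of fitting candidates. By weak compactness of $\Phi$ in $L^2(G_0)$, a further subsequence converges weakly to some $\psi\in\Phi$. By dominated convergence, its marginals converge to $m_{u,\psi}$ in $|\cdot|_*$.

Since $\tau\to0$, the fit condition and identifiability of Poisson mixtures imply that $G=G_\psi$ and that this distribution has mean $\bar\mu$. Scheffé's lemma, applied to $(1+n)\hat m_t(n)$, gives $|\hat m_t-m_{t,\psi}|_*\to0$. Hence $W\to0$ almost surely. By (6.9), $W$ is bounded in $L^2$, so $\mathrm E_\lambda W\to0$. This proves domination for suitable fixed $\tau$ and $d_0$.

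We now bound the regret. Let $\psi^\circ=\hat\phi$ for the first list of candidates and $\psi^\circ=\phi^*$ for the second. Minkowski's inequality and the Cauchy–Schwarz inequality give, respectively,
$$\mathrm E_\phi|\hat m_r-m_{r,\phi}|_*^2\le C/d,\qquad|m_{r,\psi^\circ}-m_{r,\phi}|_*\le C\|\psi^\circ-\phi\|_t.$$
Therefore $\psi^\circ$ is a fitting candidate except with probability at most $C(1/d+\mathrm E_\phi\|\psi^\circ-\phi\|_t^2)$. When it is one, $q=p_{\hat\phi}$ or $q\ge p_{\phi^*}/M_d$, and the earlier bounds apply.

For every $x$, (2.1) and Proposition 1 give
$$D(p_\phi,q)\le C(d+X)\{1+\log(1+\hat\alpha)\}.$$
This is at most $Cd$ on $F$. The complement of $F$ has probability at most $Ce^{-cd}$, because the $x_i$ have uniformly exponential tails, so it contributes $o(1)$.

The exceptional event thus adds at most $C+Cd\,\mathrm E_\phi\|\psi^\circ-\phi\|_t^2$ to the regret bounds. This is $O(dw_t^{2J})$ for the first list and $O(1)$ for the second. ∎

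## Appendix A. Proof of Lemma 1

We use standard identities for Laguerre and Hermite functions (Szegő, 1975, Chapter V). For $|z|<1$,
$$\sum_kb_ke_k(\lambda)z^k=(1-z)^{-1/2}\exp\Big(-\alpha\kappa\lambda\frac{1+z}{1-z}\Big).\tag{A.1}$$
Let $f_n$ be the orthonormal Hermite functions on $\mathbb R$. With $v=\sqrt{2\alpha\kappa\lambda}$, we have $e_k(\lambda)=f_{2k}(v)/f_{2k}(0)$ and $f_{2k}(0)^2=b_k/\sqrt\pi$. Also,
$$f_n''=(v^2-2n-1)f_n,\qquad\int v^2f_n^2\,\mathrm dv=n+\tfrac12,$$
$$f_n'=\sqrt{\tfrac n2}f_{n-1}-\sqrt{\tfrac{n+1}2}f_{n+1},\qquad vf_n=\sqrt{\tfrac n2}f_{n-1}+\sqrt{\tfrac{n+1}2}f_{n+1}.$$

***Proof of part (i).*** Let $n=2k+1$ and $f=f_n$. The formula for $f_n'$, together with the last identity at $v=0$, gives
$$e_k+e_{k+1}=2f'(v)/f'(0).$$
We bound $f'$ by Sonin's energy argument. The function $f'^2+(2n+1-v^2)f^2$ has derivative $-2vf^2$ and equals $f'(0)^2$ at zero. Hence $|f'(v)|\le|f'(0)|$ for $0\le v\le\sqrt{2n+1}$.

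Beyond this point, $ff'$ is nondecreasing and tends to zero, so $ff'\le0$. It follows that $(f'^2)'=2(v^2-2n-1)ff'\le0$ there. Thus $|e_k+e_{k+1}|\le2$. Induction from $|e_0|\le1$ gives $|e_k|\le2k+1$, so (A.1) converges uniformly in $\lambda$.

Integrating (A.1) against $e^{-\ell\lambda}\mathrm dG_0$, for $\ell\ge0$, gives
$$\int e_ke^{-\ell\lambda}\,\mathrm dG_0=(1+\kappa+\ell/\alpha)^{-1/2}\Omega(\ell)^k,\qquad\Omega(\ell)=\frac{1-\kappa+\ell/\alpha}{1+\kappa+\ell/\alpha}.\tag{A.2}$$
The case $\ell=0$ completes part (i).

***Proof of part (ii).*** The function $K_ue^{-\ell\lambda}$ takes the value $(1+\ell/(u+\alpha))^{-n-1/2}$ at $n$. Summing the negative binomial series gives
$$\langle e^{-\ell\lambda},e^{-\ell'\lambda}\rangle_u=\Big(1+\frac{\ell+\ell'}\alpha+\frac{\ell\ell'}{\alpha(u+\alpha)}\Big)^{-1/2}.$$
Put $T_u=(r+\alpha)/(u+\alpha)=\kappa^2(1-\rho_u^2)$. By (A.1),
$$\sum_{j,k}b_jb_k\langle e_j,e_k\rangle_uz_1^jz_2^k=Q_u(z_1,z_2)^{-1/2},$$
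where
$$Q_u=(1+2\kappa+T_u)-(1-T_u)(z_1+z_2)-(2\kappa-1-T_u)z_1z_2.$$

For $u=r$, we have $Q_r=2(\kappa+1)(1-w_r^2z_1z_2)$. This proves orthogonality and gives
$$\|e_k\|_r^2=(2\kappa+2)^{-1/2}w_r^{2k}/b_k.$$

For $u=t$, both $1-T_t$ and $2\kappa-1-T_t$ are positive. All coefficients of $Q_t^{-1/2}$ are therefore nonnegative, which gives $\langle e_j,e_k\rangle_t\ge0$. Furthermore,
$$Q_t(z,z)=\{1-z+\kappa(1-\rho_t)(1+z)\}\{1-z+\kappa(1+\rho_t)(1+z)\}$$
vanishes at $z=1/w_t$. Hence, for some $p\in(0,1/2)$,
$$Q_t(z_1/w_t,z_2/w_t)=Q_t(0,0)(1-S),\qquad S=p(z_1+z_2)+(1-2p)z_1z_2.$$

Now $(1-S)^{-1/2}=\sum_nb_nS^n$. Only indices $k\le n\le2k$ contribute to the coefficient of $(z_1z_2)^k$, and $b_n\asymp b_k$ for these indices. Therefore
$$b_k^2\|e_k\|_t^2w_t^{-2k}\asymp b_ks_k,$$
where $s_k$ is the coefficient of $(z_1z_2)^k$ in $(1-S)^{-1}$. Expanding in powers of $z_1+z_2$ gives
$$\sum_ks_kz^k=\sum_j\binom{2j}j\frac{p^{2j}z^j}{(1-(1-2p)z)^{2j+1}}=\{(1-z)(1-(1-2p)^2z)\}^{-1/2}.$$
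Thus $s_k=\sum_{j\le k}b_{k-j}b_j(1-2p)^{2j}\asymp b_k$, and $\|e_k\|_t^2\asymp w_t^{2k}$.

***Proof of part (iii).*** The Cauchy–Schwarz inequality with weight $n+1+v^2$ gives $\int|f_n|\le C(n+1)^{1/4}$. Since $|f_{2k}(0)|\asymp(k+1)^{-1/4}$, the coefficients
$$a_k=f_{2k}(0)\int_{\mathbb R}\phi\Big(\frac{v^2}{2\alpha\kappa}\Big)f_{2k}(v)\,\mathrm dv$$
satisfy $|a_k|\le C$ whenever $|\phi|\le1$.

If $\phi$ also has bounded support, completeness of the Hermite functions gives $\phi=\sum a_ke_k$ in $L^2(\lambda^{-1/2}\mathrm d\lambda)$. The series then converges in $L^2(G_0)$ and hence in $\|\cdot\|_t$. For general $\phi\in\Phi$, apply this to $\phi\mathbf 1(\lambda\le L)$ and let $L\to\infty$. Dominated convergence applies because $\sum_k\|e_k\|_t<\infty$.

***Proof of part (iv).*** For bounded $g$ and $0\le z<1/\rho_t$,
$$\Big|\int ge^{-t(1+z)\lambda}\,\mathrm dG_0\Big|=\Big|\sum_n(-z)^nm_t(n)K_tg(n)\Big|\le\|g\|_t\Big(\sum_nz^{2n}m_t(n)\Big)^{1/2},$$
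and the last sum is finite. As $z\uparrow1/\rho_t$, we have $1+t(1+z)/\alpha\uparrow1/(1-\rho_t)$, and so $\Omega(t(1+z))\uparrow w_t$.

Take $g=\sum_{j=0}^ma_je_{k+j}$ and $P(v)=\sum_{j=0}^ma_jv^j$. By (A.2), there are a nondegenerate compact interval $I\subset(w,w_t)$ and a constant $C_w$, independent of $k,m$ and the $a_j$, such that
$$w^k\max_I|P|\le C_w\|g\|_t.$$
Lagrange interpolation at $m+1$ equally spaced points of $I$ gives
$$\max_j|a_j|\le\max_I|P|\sum_{i=0}^m\frac{2^m(m/|I|)^m}{i!\,(m-i)!}\le\Big(\frac{4e}{|I|}\Big)^m\max_I|P|.$$
These two inequalities prove the assertion. ∎

## Appendix B. Proof of Lemma 2

Since Lemma 1 holds for every $r>0$, it suffices to treat $u=r$. Put $L=\log(1/\epsilon)$, $\beta=\log(1/w_r)$ and $m=\lceil2L/\beta\rceil$.

For small $\epsilon$, the terms with $k\ge m$ in Lemma 1(iii) have total $\|\cdot\|_r$-norm at most $\epsilon/4$. For each $k<m$, divide the range $[-C,C]$ of $a_k$ into intervals of length at most $\epsilon/(2m\|e_k\|_r)$. Two functions whose coefficients fall in the same intervals are within $\epsilon$. Hence
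$$N_r(\epsilon)\le\prod_{k<m}(1+Cm\|e_k\|_r/\epsilon).$$

Conversely, consider $\phi_{0,a}$ in (6.4), where each $a_k$ is a multiple of $2\epsilon/\|e_k\|_r$ in $[0,\eta/(6m^2)]$. By orthogonality, these functions are at least $2\epsilon$ apart. Hence
$$N_r(\epsilon)\ge\prod_{k=1}^m\max\Big(1,\frac{\eta\|e_k\|_r}{12m^2\epsilon}\Big).$$

By Lemma 1(ii), the logarithm of each product is
$$\sum_{k\ge0}(L-\beta k)_++O(L\log L)=\frac{L^2}{2\beta}+O(L\log L).$$
Finally, $1/(2\beta)=4H_r$. ∎

## Appendix C. Proof of Lemma 3

Lemma 2 gives $\log N=O(\log^2d)=o(d\delta^2)$. Let $P_j$ be the distribution of $x$ under $\phi_j$, and write $p_j=p_{\phi_j}(\cdot\mid x)$. By (6.1) and Pinsker's inequality, the total variation distance between $P_j$ and $P_1$ is at most $\xi$.

For product distributions of $y$, define
$$\Delta^2\Big(\prod_iq_i,\prod_iq_i'\Big)=\sum_ih^2(q_i,q_i').$$
Then $\Delta$ is a metric, and $\sum_y\sqrt{qq'}\le\exp\{-\Delta^2(q,q')\}$ for products $q,q'$.

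Under $P_1$ and for $j\ne k$, $\Delta^2(p_j,p_k)$ is a sum of independent $[0,1]$-valued variables. By (6.3), its mean is at least $8\Delta_0^2$ for large $d$, where $\Delta_0^2=cd\delta^2$. Chernoff's bound shows that the event
$$E=\{\Delta(p_j,p_k)\ge2\Delta_0\text{ for all }j\ne k\}$$
satisfies $P_1(E)\ge1-N^2e^{-\Delta_0^2}=1-o(1)$.

Suppose that, for every $x\in E$, at most $\zeta N$ indices satisfy $D(p_j,q)<T$, where $T>0$. Then
$$\begin{aligned}\frac1N\sum_j\mathrm{Reg}(q,\phi_j)&\ge\frac TN\sum_j\big\{P_1(D(p_j,q)\ge T)-\xi\big\}\\&\ge T(1-\zeta-\xi-o(1)).\end{aligned}\tag{C.1}$$

***Proof of part (i).*** Fix $x\in E$ and write $q=\sum_{l\le M}\omega_lq_l$, with products $q_l$ and $M\le N/2$. Each $q_l$ is at distance less than $\Delta_0$ from at most one $p_j$. At least half of the $p_j$ therefore have no component this close. For these indices, Jensen's inequality gives
$$D(p_j,q)\ge-2\log\sum_y\sqrt{p_jq}\ge-2\log\sum_l\sqrt{\omega_l}\,e^{-\Delta_0^2}\ge2\Delta_0^2-\log M\ge\Delta_0^2.$$
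Apply (C.1) with $T=\Delta_0^2$ and $\zeta=1/2$.

***Proof of part (ii).*** Fix $x\in E$. The sets
$$A_j=\{y:p_j(y)>p_k(y)\text{ for all }k\ne j\}$$
are disjoint, and $p_j(A_j^c)\le\sum_{k\ne j}\sum_y\sqrt{p_jp_k}\le Ne^{-4\Delta_0^2}=o(1)$. At most $N/\log N$ indices satisfy $q(A_j)>(\log N)/N$. For every other index, the data processing inequality gives
$$D(p_j,q)\ge p_j(A_j)\log\frac N{\log N}-\log2=(1-o(1))\log N.$$
Apply (C.1) with $\zeta=1/\log N$. ∎
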